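\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\sP}{\mathsf P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Trouble of Every Order in Double Descent:\\ Interactions of Samples and Neurons in the Lazy Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known bias-variance decompositions of double descent treat the dataset as one random variable and the initialization as another. We resolve the test error down to individual samples and neurons. For every $j$ and $k$, we prove an exact limit for the variance $V_{j,k}$ carried by interactions between $j$ samples and $k$ neurons. The result covers ridge regression with random features and with the linearization of a two-layer network in all of its weights. The sample size $N$ and the number of parameters $M$ both grow like an integer power of the dimension. The decomposition of d'Ascoli, Refinetti, Biroli and Krzakala corresponds to three values of the generating function of the $V_{j,k}$. In the ridgeless limit we draw three conclusions. First, no fixed order diverges at the interpolation threshold: the peak is made of interactions among about $|M/N-1|^{-1}$ samples and equally many neurons. Second, beyond the threshold $V_{j,k}$ is exactly proportional to $M^{-k}$ for random features, and the known plateau of the bias is the case $k=0$. Third, this law also holds for the linearized network, except when the width is proportional to the dimension, where even the plateau fails.
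\end{abstract}

\section{Introduction}

Large neural networks can fit their training data exactly and still predict well. As they grow, their test error typically falls, rises to a peak when the number of parameters $M$ reaches the number of samples $N$, and falls again \cite{belkin,geiger}. This \emph{double descent} is open to exact analysis in the \emph{lazy} regime, where a network behaves like its linearization at initialization \cite{jacot,chizat}.

d'Ascoli, Refinetti, Biroli and Krzakala \cite{drbk} took random features (RF) as a proxy for this regime. Using the replica method, they split the test error into a bias and three variances, due to label noise, initialization and sampling. They found that the first two variances diverge at $M=N$, whereas the bias and the sampling variance stay on a plateau for $M>N$. Adlam and Pennington \cite{ap} then traced the divergence to the interaction between the dataset and the initialization.

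Two questions remain. A dataset consists of $N$ independent samples and an initialization of $P$ independent neurons: how many of them must act together to produce the peak? And is the plateau a property of lazy training, or only of the RF proxy?

\paragraph{Contributions}
\begin{itemize}
\item We find the limit of the complete Hoeffding decomposition of the predictor in its $N+P$ independent inputs (Theorem~\ref{main}). Equivalently, we compute the overlap $\Psi(s,t)$ between the errors of two networks that share a fraction $s$ of their samples and a fraction $t$ of their neurons. The main result of \cite{drbk} concerns three corners of the square $[0,1]^2$, for RF and a linear target in the linear scaling. Ours holds on the whole square, for nonlinear targets, at every scale $N\asymp M\asymp D^\ell$ with $D$ the input dimension, and for networks linearized in both layers.
\item We obtain the limit law of the interaction orders that make up the peak. It is the same for all these models (Corollary~\ref{peak}).
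\item We extend the plateau to an exact law for the dependence of every $V_{j,k}$ on the width, and we identify the one case in which it fails (Corollary~\ref{width}).
\end{itemize}

\paragraph{Related work}
The closest results are those of \cite{ap} and Lin and Dobriban \cite{ld}, who compute the three-way analysis of variance in the inputs, the noise and the initialization. In our notation \cite{ap} gives the four corners of $\Psi$ for $N\asymp P\asymp D$. The corner values have been extended to convex losses \cite{lgrsk} and to structured data \cite{azp,rtcp}. The RF test error, $\Psi(1,1)$, was found in \cite{mm} and later beyond the linear scaling \cite{hlm,dlm}. Partially overlapping samples or coordinates have been studied for \emph{linear} regression \cite{ljb,pdk,rp}, and Proposition~\ref{data} extends formulas of that type to our nonlinear features. We know of no earlier computation of the individual orders $V_{j,k}$ for these models.

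For the linearized network, Montanari and Zhong \cite{mz} determine the test error when $M\gg N$. Benigni and Paquette \cite{bp} compute the spectrum of its kernel when $P\asymp D$ and $N\asymp M$. They discovered the classical convolution of Marchenko--Pastur laws that lies behind the exception in Corollary~\ref{width}.

Reading a Hoeffding decomposition \cite{hoeffding,es} from partial resampling is the basic device of noise sensitivity \cite{bks,chatterjee}. Our proofs also borrow leave-one-out resolvent arguments \cite{bz}, the small-ball method \cite{mendelson}, and subordination and martingale polynomials for the free Poisson law \cite{biane,anshelevich}.

\section{Model}

Let $\theta_1,\dots,\theta_P$ be independent and uniform on the unit sphere of $\R^D$. We consider two feature maps:
\[
\text{RF:}\quad \varphi(x)=\Big(\frac{\sigma(\theta_h\cdot x)}{\sqrt P}\Big)_{h\le P},
\qquad\qquad
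\text{NT:}\quad \varphi(x)=\Big(\frac{\sigma(\theta_h\cdot x)}{\sqrt P},\ \frac{\sigma'(\theta_h\cdot x)\,x}{\sqrt{PD}}\Big)_{h\le P}.
\]
Up to irrelevant signs, the neural tangent (NT) map is the gradient in all weights of a two-layer network with output weights $\pm1$. We set $M=P$ for RF and $M=PD$ for NT, which is the number of parameters to leading order.

The samples $(x_i,y_i)_{i\le N}$ are independent, with $x_i\sim\mathcal N(0,I_D)$, $y_i=f(x_i)+\epsilon_i$, and independent noise $\epsilon_i\sim\mathcal N(0,\tau^2)$. For a fixed $\lambda>0$ the predictor is
\[
\hat f(x)=\hat c\cdot\varphi(x),\qquad \hat c=\arg\min_c\ \sum_{i\le N}\big(y_i-c\cdot\varphi(x_i)\big)^2+\lambda|c|^2 .
\]
We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $\cH=L^2(\mathcal N(0,I_D))$. The test error is $\E\|f-\hat f\|^2$. Let $\cH_k\subset\cH$ be the space of harmonic homogeneous polynomials of degree $k$. Its dimension is $d_k\sim D^k/k!$.

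\medskip\noindent\textbf{Assumption 1.} Fix an integer $\ell\ge1$ for RF or $\ell\ge2$ for NT, and put $d=d_\ell$. As $D\to\infty$, we have $M/d\to\psi_1$ and $N/d\to\psi_2$, with $\psi_1,\psi_2\in(0,\infty)$.

\medskip\noindent\textbf{Assumption 2.} The activation is locally Lipschitz, with $|\sigma(u)|+|\sigma'(u)|\le Ce^{C|u|}$. Write $\sigma=\sum_k\mu_kH_k$ in orthonormal Hermite polynomials. Put $w_k=\mu_k^2$ for RF and $w_k=k\mu_k^2$ for NT. Both $w_\ell$ and $w_>=\sum_{k>\ell}w_k$ are positive. We set $\zeta=w_>/w_\ell$.

\medskip\noindent\textbf{Assumption 3.} Up to an error tending to zero in $\cH$, the target is $f=\sum_kf_k$ with $f_k\in\cH_k$. Moreover $\|f_k\|\to F_k$ and $\|f\|^2\to\sum_kF_k^2<\infty$. If $k<\ell$ and $\mu_k=0$, then $F_k=0$. We set $F_>^2=\sum_{k>\ell}F_k^2$.

\medskip
ReLU satisfies Assumption 2 for $\ell=1$ and $\ell=2$. The model of \cite{drbk} is RF with $\ell=1$ and a linear target, except that we normalize the neurons as in \cite{mm}. Our $\lambda$ is $N/D$ times theirs.

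\section{Analytical results}

\paragraph{Decomposition of the test error}
The error $f-\hat f$ is an $\cH$-valued function of $N+P$ independent variables. It has a unique Hoeffding decomposition $f-\hat f=\sum_{S,S'}g_{S,S'}$. Here $g_{S,S'}$ depends only on the samples in $S$ and the neurons in $S'$, and has mean zero in each of them. Define
\[
V^{(D)}_{j,k}=\sum_{|S|=j,\ |S'|=k}\E\|g_{S,S'}\|^2 .
\]
These numbers add up to the test error, and $V^{(D)}_{0,0}=\|f-\E\hat f\|^2$ is the bias. Suppose that a second predictor $\hat f'$ is trained after keeping each sample with probability $s$ and each neuron with probability $t$, independently, and redrawing the others. Orthogonality of the terms gives
\begin{equation}\label{gen}
\E\ip{f-\hat f}{f-\hat f'}=\sum_{j,k}V^{(D)}_{j,k}s^jt^k .
\end{equation}

\paragraph{Main result}
Put $n=2$ for NT with $\ell=2$, put $n=1$ in all other cases, and let $\beta=\psi_1/n$. On square-summable arrays $(v_\alpha)_{\alpha\in\mathbb N^n}$, where $0\in\mathbb N$, define
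\[
(\partial_iv)_\alpha=v_{\alpha+1_i}+\sqrt\beta\,v_\alpha,\qquad J=\sum_{i=1}^n\partial_i^*\partial_i,\qquad \|v\|_t^2=\sum_\alpha t^{|\alpha|}v_\alpha^2 .
\]
Here $1_i$ is the $i$-th unit multi-index and $|\alpha|=\sum_i\alpha_i$. Let $\Omega$ be the array equal to $1$ at $\alpha=0$ and to $0$ elsewhere. For $\kappa\ge0$ put
\[
z=\frac{w_>+\kappa}{w_\ell},\qquad \eta=\frac{w_>}{w_>+\kappa},\qquad r=(J+z)^{-1}\Omega,\qquad a=1-zr_0,\qquad \chi=\eta\psi_1+(1-\eta)a .
\]
The value of $\kappa$ is the unique positive solution of
\begin{equation}\label{fix}
\psi_2=\chi+\lambda\psi_1/\kappa .
\end{equation}
Finally define
\[
I_0(t)=\|\Omega-zr\|_t^2,\qquad I_1(t)=zt\sum_i\|\partial_ir\|_t^2,\qquad I_2(t)=\beta\Big\|\sum_i\partial_ir\Big\|_t^2,
\]
\begin{align}
b(t)&=1-2a+I_0(t)+\eta I_1(t),\label{b}\\
\psi_2\gamma(t)&=(1-\eta^2)I_0(t)+2\eta(1-\eta)I_1(t)+\eta^2\big[t\psi_1+(1-t)^2I_2(t)\big].\label{gam}
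\end{align}

\begin{theorem}\label{main}
Under Assumptions 1--3, on $[0,1]$ we have $0\le b\le1$ and $0\le\gamma<1$, and $\gamma$ is nondecreasing. Let
\begin{equation}\label{Psi}
\Psi(s,t)=\frac{\tau^2+F_>^2+b(t)F_\ell^2}{1-s\gamma(t)}-\tau^2 .
\end{equation}
\begin{enumerate}
\item[(i)] Suppose that $\hat f$ and $\hat f'$ share $N_0$ samples and $P_0$ neurons, all others being independent. If $N_0/N\to s$ and $P_0/P\to t$, then $\E\ip{f-\hat f}{f-\hat f'}\to\Psi(s,t)$.
\item[(ii)] Let $V_{j,k}$ be the coefficient of $s^jt^k$ in $\Psi$. Then $\sum_{j,k}|V^{(D)}_{j,k}-V_{j,k}|\to0$.
\item[(iii)] If $n=1$, then $\Psi$ is rational, with
\begin{equation}\label{closed}
b(t)=(1-a)^2+\frac{t\,a(1-a)(\chi-a^2)}{\psi_1-ta^2},\qquad
\psi_2\gamma(t)=a^2+\frac{t(\chi-a^2)^2}{\psi_1-ta^2}.
\end{equation}
The pair $(a,\chi)$ is then the solution, with $0<a<1$ and $\chi<\min(\psi_1,\psi_2)$, of
\begin{equation}\label{achi}
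\chi=a+\frac{\zeta a}{1-a},\qquad (\psi_1-\chi)(\psi_2-\chi)=\frac{\lambda\psi_1}{w_\ell}\,\frac a{1-a}.
\end{equation}
\end{enumerate}
\end{theorem}

In particular, the four terms of \cite{drbk} have the limits
\begin{gather*}
\mathcal E_{\rm Bias}=\Psi(0,0)=F_>^2+(1-a)^2F_\ell^2,\qquad \mathcal E_{\rm Noise}=\Psi(1,1)\big|_{f=0},\\
\mathcal E_{\rm Samp}=\big[\Psi(1,0)-\Psi(0,0)\big]_{\tau=0},\qquad \mathcal E_{\rm Init}=\big[\Psi(1,1)-\Psi(1,0)\big]_{\tau=0}.
\end{gather*}
The proof, in Appendix~\ref{proof}, has three steps.
\begin{enumerate}
\item \emph{Averaging over the dataset.} With the neurons fixed, we increase the number of shared samples one at a time. This leads to a differential equation in $s$ that can be solved exactly.
\item \emph{Reduction to degree $\ell$.} Lower degrees are learnt perfectly. In higher degrees, distinct neurons are nearly orthogonal.
\item \emph{Averaging over the neurons.} In degree $\ell$, we compute the mean of a resolvent given the shared neurons. This is where the two values of $n$ arise.
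\end{enumerate}

\section{Analysis of Bias and Variances}

In the corollaries, $\lambda=0$ denotes the limit $\lambda\downarrow0$ of the formulas above, taken after $D\to\infty$. In this limit $\chi=\min(\psi_1,\psi_2)$, and $\kappa=0$ exactly when $\psi_1\le\psi_2$. The proofs are in Appendix~\ref{further}.

\paragraph{Interpolation threshold}
The test error diverges at the threshold, although each order of interaction stays bounded.

\begin{corollary}\label{peak}
Let $\lambda=0$, fix $\psi_2$, and assume $\tau^2+F_>^2+F_\ell^2>0$. Let $a_c$ be the value of $a$ at $\psi_1=\psi_2$, and put $C_*=\tau^2+F_>^2+(1-a_c)F_\ell^2$.
\begin{enumerate}
\item[(a)] For all $\psi_1$ and all $j$, $\sum_kV_{j,k}\le\tau^2+F_>^2+F_\ell^2$.
\item[(b)] As $\delta=|\psi_1/\psi_2-1|\downarrow0$, for all $x,y\ge0$,
\[
\delta\,\Psi(1-\delta x,1-\delta y)\to\frac{C_*}{1+x+y}.
\]
Hence, if $(j,k)$ is drawn with probability $V_{j,k}/\Psi(1,1)$, then $(\delta j,\delta k)$ converges in law to $(Z,Z)$, where $Z$ is exponential with mean one.
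\item[(c)] At $\psi_1=\psi_2$, $\Psi$ is finite on $[0,1]^2\setminus\{(1,1)\}$, and $\Psi(s,t)\sim C_*/(2-s-t)$ near $(1,1)$.
\end{enumerate}
\end{corollary}

The limit law depends neither on the activation, nor on the target, nor on which layers are trained.

\paragraph{Overparametrized regime}
The next result shows that the array at the threshold determines the whole double descent curve, with one exception.

\begin{corollary}\label{width}
Let $\lambda=0$, and write $V_{j,k}(\psi_1,\psi_2)$ for the coefficients.
\begin{enumerate}
\item[(a)] If $n=1$ and $\psi_1\ge\psi_2$, then $V_{j,k}(\psi_1,\psi_2)=(\psi_2/\psi_1)^k\,V_{j,k}(\psi_2,\psi_2)$.
\item[(b)] For either value of $n$, if $\psi_1\le\psi_2$, then $V_{j,k}(\psi_1,\psi_2)=(\psi_1/\psi_2)^j\,V_{j,k}(\psi_1,\psi_1)$.
\item[(c)] Let $n=2$, and let $a_\infty\in(0,1)$ solve $a_\infty+\zeta a_\infty/(1-a_\infty)=\psi_2$. Then $a<a_\infty$ for every $\psi_1\ge\psi_2$, and
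\[
a_\infty-a\sim\frac{\zeta a_\infty^4(1-a_\infty)}{2\big((1-a_\infty)^2+\zeta\big)}\,\frac1{\psi_1^2}\qquad(\psi_1\to\infty).
\]
So if $F_2>0$, the bias exceeds its infinite-width limit at every finite width beyond the threshold.
\end{enumerate}
\end{corollary}

\paragraph{Discussion}
In (a), the case $k=0$ is the plateau of \cite{drbk}, and $k=1$ gives the $1/P$ decay predicted in \cite{geiger}. Part (c) shows that the RF proxy misses an effect that is present in a lazy network of width $P\asymp D$. The effect is small for wide networks, but it can be large near the threshold. For $\psi_2=1$, $\psi_1=3/2$ and a target in $\cH_2$, the bias is at least $1/(256\zeta)$ times its infinite-width limit.

Our results concern isotropic Gaussian inputs and the linearized network. They give no rate of convergence, and they do not exchange the limits $D\to\infty$ and $\lambda\downarrow0$.

\paragraph{Intuition}
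The following picture is not used in the proofs. In degree two, an NT neuron $\theta$ spans the functions $(v\cdot x)(\theta\cdot x)$. Any two neurons therefore have the direction $(\theta\cdot x)(\theta'\cdot x)$ in common. There are about $P^2/2$ such coincidences, which is comparable to $M$ when $P\asymp D$. In higher degrees no such common direction exists, and the $M$ features act like independent ones.

\section{On the effect of ensembling}

\paragraph{Expression of the test error}
Train $K$ networks with a common fraction $s$ of the samples and a common fraction $t$ of the neurons, everything else being independent. Expanding the square and applying Theorem~\ref{main}(i) gives
\[
\E\Big\|f-\frac1K\sum_{i\le K}\hat f^{(i)}\Big\|^2\to\frac1K\Psi(1,1)+\Big(1-\frac1K\Big)\Psi(s,t).
\]
The ensembles of \cite{drbk} have $(s,t)=(1,0)$, and their divide and conquer scheme has $(s,t)=(0,0)$. Now let $K\to\infty$ before $\lambda\downarrow0$. By Corollary~\ref{peak}(c), redrawing any fraction $\epsilon>0$ of the neurons, or of the samples, removes the divergence at the threshold. The error that remains is asymptotic to $C_*/\epsilon$ as $\epsilon\downarrow0$.

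\paragraph{Ensembling vs.\ overparametrization}
Let $n=1$, $\lambda=0$ and $\psi_1>\psi_2$. Averaging $K$ independent initializations divides each $V_{j,k}$ with $k\ge1$ by $K$. Multiplying the width by $K$ divides it by $K^k$. The wider network is thus better by exactly
\[
\sum_{j\ge0,\ k\ge2}(K^{-1}-K^{-k})V_{j,k}.
\]
Its test error is $\Psi(1,1/K)$, the same as that of an infinite ensemble of narrow networks with a fraction $1/K$ of their neurons in common. A related comparison, at optimal ridge, is made in \cite{rtcp}.

\begin{thebibliography}{99}\small
\bibitem{drbk} S. d'Ascoli, M. Refinetti, G. Biroli, F. Krzakala. Double trouble in double descent: bias and variance(s) in the lazy regime. arXiv:2003.01054.
\bibitem{belkin} M. Belkin, D. Hsu, S. Ma, S. Mandal. Reconciling modern machine-learning practice and the classical bias-variance trade-off. \emph{PNAS}, 2019.
\bibitem{geiger} M. Geiger et al. Scaling description of generalization with number of parameters in deep learning. arXiv:1901.01608.
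\bibitem{jacot} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{chizat} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{ap} B. Adlam, J. Pennington. Understanding double descent requires a fine-grained bias-variance decomposition. arXiv:2011.03321.
\bibitem{ld} L. Lin, E. Dobriban. What causes the test error? Going beyond bias-variance via ANOVA. \emph{JMLR}, 2021.
\bibitem{lgrsk} B. Loureiro, C. Gerbelot, M. Refinetti, G. Sicuro, F. Krzakala. Fluctuations, bias, variance \& ensemble of learners. arXiv:2201.13383.
\bibitem{azp} A. Atanasov, J. Zavatone-Veth, C. Pehlevan. Scaling and renormalization in high-dimensional regression. arXiv:2405.00592.
\bibitem{rtcp} B. Ruben, W. Tong, H. Chaudhry, C. Pehlevan. No free lunch from random feature ensembles. arXiv:2412.05418.
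\bibitem{mm} S. Mei, A. Montanari. The generalization error of random features regression. arXiv:1908.05355.
\bibitem{hlm} H. Hu, Y. M. Lu, T. Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160.
\bibitem{dlm} L. Defilippis, B. Loureiro, T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.
\bibitem{ljb} D. LeJeune, H. Javadi, R. Baraniuk. The implicit regularization of ordinary least squares ensembles. arXiv:1910.04743.
\bibitem{pdk} P. Patil, J.-H. Du, A. Kuchibhotla. Bagging in overparameterized learning. \emph{JMLR}, 2023.
\bibitem{rp} B. Ruben, C. Pehlevan. Learning curves for noisy heterogeneous feature-subsampled ridge ensembles. \emph{NeurIPS}, 2023.
\bibitem{mz} A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. arXiv:2007.12826.
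\bibitem{bp} L. Benigni, E. Paquette. Eigenvalue distribution of the neural tangent kernel in the quadratic scaling. arXiv:2508.20036.
\bibitem{hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 1948.
\bibitem{es} B. Efron, C. Stein. The jackknife estimate of variance. \emph{Ann. Statist.}, 1981.
\bibitem{bks} I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES}, 1999.
\bibitem{chatterjee} S. Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem{bz} Z. Bai, W. Zhou. Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica}, 2008.
\bibitem{mendelson} S. Mendelson. Learning without concentration. \emph{J. ACM}, 2015.
\bibitem{biane} P. Biane. Processes with free increments. \emph{Math. Z.}, 1998.
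\bibitem{anshelevich} M. Anshelevich. Free martingale polynomials. \emph{J. Funct. Anal.}, 2003.
\bibitem{heinavaara} O. Hein\"avaara. Convolution comparison measures. arXiv:2602.10373.
\bibitem{blm} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{beckner} W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{PNAS}, 1992.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
\end{thebibliography}

\appendix

\section{Further analytical results}\label{further}

\subsection{The operator $J$ and the closed form}\label{lattice}

Let $\pi_\beta$ be the Marchenko--Pastur (free Poisson) law of rate $\beta$. For $z>0$, its transform $g=\int(x+z)^{-1}d\pi_\beta$ is the unique positive root of
\begin{equation}\label{mp}
z=\frac1g-\frac\beta{1+g}.
\end{equation}
It has mass $(1-\beta)_+$ at zero, and its remaining mass lies on $[(1-\sqrt\beta)^2,(1+\sqrt\beta)^2]$.

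Let $n=1$ and $v=g/(1+g)$. Then $\beta v=1-zg<1$, so $\beta v^2<1$. Substitution in $(J+z)r=\Omega$ gives
\begin{equation}\label{rexp}
r_\alpha=g\,(-\sqrt\beta\,v)^\alpha,\qquad \partial_1r=\sqrt\beta\,(1-v)\,r .
\end{equation}
So the spectral measure of $J$ in the vector $\Omega$ is $\pi_\beta$. For $n=2$, $J$ is a sum of two such operators acting on different indices, and this measure is the classical convolution $\pi_\beta*\pi_\beta$. Call it $\nu$ in both cases.

Since $\nu(\{0\})=(1-\beta)_+^n\ge1-\psi_1$, the measure $\tilde\nu=\nu+(\psi_1-1)\delta_0$ is positive, with mass $\psi_1$. Put $\vartheta(x)=\eta+(1-\eta)x/(x+z)$, which equals $(w_\ell x+w_>)/(w_\ell x+w_>+\kappa)$. The definitions give
\begin{equation}\label{spec}
a=\int\frac x{x+z}\,d\tilde\nu,\qquad \chi=\int\vartheta\,d\tilde\nu,\qquad \psi_2\gamma(1)=\int\vartheta^2\,d\tilde\nu .
\end{equation}
Thus $\chi$ decreases strictly from $\psi_1$ to $0$ as $\kappa$ goes from $0$ to $\infty$. This proves that \eqref{fix} has a unique solution, and it gives the ridgeless limits of $\kappa$ and $\chi$ stated above. Since $z\ge\zeta>0$, the array $r$ is continuous in norm as a function of $\kappa\ge0$ and $\psi_1$. So the coefficients $V_{j,k}$ also converge as $\lambda\downarrow0$.

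\begin{proof}[Proof of Theorem~\ref{main}(iii)]
Here $a=\psi_1v$. Put $\varrho=a^2/\psi_1$, $X=(1-a)v$ and $Y=1-v$. By \eqref{rexp},
\[
I_0=a^2+\frac{t\psi_1X^2}{1-t\varrho},\qquad I_1=\frac{t\psi_1XY}{1-t\varrho},\qquad I_2=\frac{a^2}{1-t\varrho},\qquad
t\psi_1+(1-t)^2I_2=a^2+\frac{t\psi_1(X+Y)^2}{1-t\varrho}.
\]
Insert these in \eqref{b} and \eqref{gam}, and use $\chi-a^2=\psi_1(X+\eta Y)$ and $\psi_1X=a(1-a)$. This gives \eqref{closed}. Next, \eqref{mp} reads
\begin{equation}\label{za}
z=(1-a)(\psi_1-a)/a .
\end{equation}
Hence $\chi-a=\eta(\psi_1-a)=\zeta a/(1-a)$, and $\kappa=w_\ell z(1-\eta)=w_\ell(1-a)(\psi_1-\chi)/a$. With \eqref{fix} this gives \eqref{achi}. In the stated range, the two sides of the second equation in \eqref{achi} are monotone in $a$ in opposite directions, so the solution is unique.
\end{proof}

\subsection{Proof of Corollary~\ref{peak}}

By \eqref{Psi}, $\sum_kV_{j,k}\le(\tau^2+F_>^2+b(1)F_\ell^2)\gamma(1)^j$, which proves (a).

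For (b), note that $\psi_1-\chi=(1-\eta)(\psi_1-a)$. By \eqref{spec} and $z\ge\zeta$, the factor $\psi_1-a$ is bounded below near the threshold. Hence $1-\eta=O(\delta)$. Since $\eta\le\vartheta\le1$,
\[
\psi_2\big(1-\gamma(1)\big)=\psi_2-\chi+\int\vartheta(1-\vartheta)\,d\tilde\nu=(\psi_2-\chi)+(1+O(\delta))(\psi_1-\chi)\sim\psi_2\delta .
\]
Let $t=1-\delta y$. The array $r$ converges in norm as $\delta\to0$. So $I_0(1)-I_0(t)$ and $I_1(1)-I_1(t)$ tend to zero, and $I_2$ is bounded. In \eqref{gam} the first two terms have coefficients $O(\delta)$, and therefore $\gamma(1)-\gamma(t)=\delta y+o(\delta)$. It follows that
\[
1-(1-\delta x)\gamma(t)=\delta(1+x+y)+o(\delta).
\]
At $\eta=1$ we have $b(1)=z\ip r{(J+z)r}=1-a$. So $b(t)\to1-a_c$, and the limit in (b) follows. The same computation applies to $(s,t)=(e^{-\delta x},e^{-\delta y})$. Thus the Laplace transform of $(\delta j,\delta k)$ tends to $(1+x+y)^{-1}$, which is that of $(Z,Z)$.

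At $\psi_1=\psi_2$, \eqref{gam} becomes $\gamma(t)=t+(1-t)^2I_2(t)/\psi_2$. This is below $1$ for $t<1$ close to $1$, and hence for all $t<1$ by monotonicity. Part (c) follows. \qed

\subsection{Proof of Corollary~\ref{width}}

In case (a) we have $\chi=\psi_2$, so \eqref{achi} determines $a$ independently of $\psi_1$. By \eqref{closed}, $\Psi$ then depends on $(t,\psi_1)$ only through $t/\psi_1$. In case (b) we have $\kappa=0$, so $b$ and $\psi_2\gamma$ do not depend on $\psi_2$. Then $\Psi$ depends on $(s,\psi_2)$ only through $s/\psi_2$.

For (c), let $g=r_0$. Let $g_*$ be the transform of $\pi_{\psi_1}$ at the same $z$, and put $a_*=1-zg_*$. The weak inequality $g\ge g_*$ is a case of Hein\"avaara's comparison between classical and free convolution \cite{heinavaara}. We need a strict and quantitative version.

Put $\omega=(z+1/g_*)/2$. By \eqref{mp}, the transform of $\pi_\beta$ at $\omega$ equals $g_*$. So $u(x)=1/(g_*(x+\omega))$ has mean one under $\pi_\beta$, and $0<u\le2/(1+zg_*)<2$. With $u'=u(x')$ we have
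\[
\frac1{x+x'+z}=\frac{g_*uu'}{1-(u-1)(u'-1)} .
\]
The geometric series converges uniformly on the compact support, and integration gives
\begin{equation}\label{series}
g=g_*\sum_{k\ge0}\big(\E[u(u-1)^k]\big)^2 .
\end{equation}
The term $k=0$ equals $1$. The term $k=1$ is $(\operatorname{Var}u)^2$, and \eqref{rexp} gives $\operatorname{Var}u=a_*^2/(2\psi_1-a_*^2)>0$. Hence $a<a_*$.

The right side of \eqref{za} is decreasing on $(0,\min(1,\psi_1))$ and equals $z$ at $a_*$. Therefore $Q=(1-a)(\psi_1-a)/(az)$ exceeds $1$. The equation $\chi=\psi_2$ reads
\begin{equation}\label{Q}
\psi_2=a+\frac{\zeta(\psi_1-a)}z=a+Q\,\frac{\zeta a}{1-a},
\end{equation}
so $a<a_\infty$.

Now let $\psi_1\to\infty$. As $a<a_\infty<\psi_2$, \eqref{Q} gives $z=O(\psi_1)$, so $a$ stays away from $0$ and $1$. On the support of $\pi_\beta$ we have $|u-1|=O(\psi_1^{-1/2})$. The terms $k=1,2$ of \eqref{series} then dominate, and
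\[
g/g_*-1=a_*^4/(2\psi_1^2)+O(\psi_1^{-5/2}).
\]
Since $a_*-a=(1-a_*)(g/g_*-1)$, we obtain $Q-1\sim(a_*-a)/(a(1-a))\sim a^3/(2\psi_1^2)$. Linearizing \eqref{Q} at $a_\infty$ proves (c). \qed

For the example $\psi_2=1$, $\psi_1=3/2$, we have $1-a\ge\nu(\{0\})=1/16$, whereas $(1-a_\infty)^2=\zeta a_\infty\le\zeta$.

\section{Proof of the Main Result}\label{proof}

\subsection{Toolkit}

For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Constants $C,c$ do not depend on $D$. We write $\Pi_k$ for the projection on the $k$-th Wiener chaos and $\sP_k$ for the projection on its subspace $\cH_k$. For a feature map $\varphi$ put
\[
\Phi c=c\cdot\varphi\in\cH,\qquad \Sigma=\Phi^*\Phi,\qquad A[\varkappa]=\Phi(\Sigma+\varkappa)^{-1}\Phi^*=1-\varkappa(\Phi\Phi^*+\varkappa)^{-1}.
\]
Then $0\le A[\varkappa]\le1$ and $\|A[\varkappa]-A[\varkappa']\|\le|\log(\varkappa/\varkappa')|$. We use the following standard facts.

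\emph{Variance bounds} \cite{blm}. Let $X$ be a Hilbert-valued function of independent variables, and let $X_i$ not depend on the $i$-th one. Then $\E\|X-\E X\|^2\le\sum_i\E\|X-X_i\|^2$ (Efron--Stein). For a standard Gaussian $x$, $\operatorname{Var}p(x)\le\E|\nabla p|^2$ (Poincar\'e).

\emph{Hypercontractivity} \cite{blm,beckner}. For the Gaussian measure and on the sphere, polynomials of degree at most $K$ satisfy $\|p\|_4\le C_K\|p\|_2$, and hence $\|p\|_2\le C_K^2\|p\|_1$.

\emph{Schur's lemma.} The $\cH_k$ are inequivalent irreducible representations of $O(D)$. So a self-adjoint operator $X$ that commutes with rotations satisfies $\sP_jX\sP_k=0$ for $j\ne k$, and $\sP_kX\sP_k=d_k^{-1}\tr(\sP_kX)\sP_k$.

\emph{The sphere} \cite{vershynin}. For independent neurons, $\rho=\theta\cdot\theta'$ satisfies $\E\rho^{2k}=O(D^{-k})$ and $\mathbb P(|\rho|>u)\le2e^{-Du^2/2}$. For $u\ge1$, the matrix $S=\sum_h\theta_h\theta_h^\top$ satisfies $\|S\|\le C(P/D+u)$ with probability at least $1-2e^{-Du}$. If $p\in\cH_k$, $\|p\|=1$ and $\nabla_S$ is the spherical gradient, then
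\begin{equation}\label{sphere}
\E p(\theta)^2=\omega_k:=\prod_{i<k}(D+2i)^{-1},\qquad \E|\nabla_Sp(\theta)|^2=k(k+D-2)\omega_k .
\end{equation}

\emph{Hermite calculus.} For $v\perp\theta$, write $\mathsf h_{\theta}=H_k(\theta\cdot x)$ and $\mathsf h_{\theta,v}=(v\cdot x)H_{k-1}(\theta\cdot x)$. Both lie in the $k$-th chaos. For $p\in\cH_k$,
\begin{gather}
\ip{\mathsf h_\theta}{\mathsf h_{\theta'}}=\rho^k,\qquad \ip{\mathsf h_{\theta,v}}{\mathsf h_{\theta'}}=\sqrt k\,(v\cdot\theta')\rho^{k-1},\notag\\
\ip{\mathsf h_{\theta,v}}{\mathsf h_{\theta',v'}}=(v\cdot v')\rho^{k-1}+(k-1)(v\cdot\theta')(v'\cdot\theta)\rho^{k-2},\label{herm}\\
\ip p{\mathsf h_\theta}=\sqrt{k!}\,p(\theta),\qquad \ip p{\mathsf h_{\theta,v}}=\sqrt{(k-1)!}\;v\cdot\nabla_Sp(\theta).\notag
\end{gather}
Also $\sigma'=\sum_{k\ge1}\sqrt k\,\mu_kH_{k-1}$.

\subsection{Averaging over the dataset}

\begin{proposition}\label{data}
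Let $\varphi_1,\varphi_2$ be deterministic feature maps and $f$ a target, all depending on $N$. Assume that, as $N\to\infty$:
\begin{enumerate}
\item[(H1)] $\varphi_j$ has at most $C_0N$ coordinates, and $\tr\Sigma_j\le C_0$;
\item[(H2)] $\sup_{\|B\|\le1}\E|\varphi_i^\top B\varphi_j-\E\varphi_i^\top B\varphi_j|\to0$ for $i,j\in\{1,2\}$;
\item[(H3)] $f^2$ and the squares of the unit vectors in the ranges of $\Phi_1$ and $\Phi_2$ are uniformly integrable, uniformly in $N$.
\end{enumerate}
Let $\varkappa_j>0$ solve $N=\lambda/\varkappa_j+\tr A_j[\varkappa_j]$, and put $A_j=A_j[\varkappa_j]$ and $\Gamma=\tr(A_1A_2)/N$. Then $0\le\Gamma\le C_0/(\lambda+C_0)$. If the two training sets share $N_0$ samples, then, uniformly in $N_0$,
\[
\E\ip{f-\hat f_1}{f-\hat f_2}+\tau^2=\frac{\ip{(1-A_1)f}{(1-A_2)f}+\tau^2}{1-\Gamma N_0/N}+o(1).
\]
\end{proposition}

\begin{proof}
From $\tr A[\varkappa]\le C_0/\varkappa$ we get $\lambda\le N\varkappa_j\le\lambda+C_0$. Hence $\Gamma\le\tr A_1/N\le C_0/(\lambda+C_0)$.

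We drop the index $j$ when only one predictor is involved. Put $R=(\lambda+\sum_i\varphi(x_i)\varphi(x_i)^\top)^{-1}$ and $T=N\Phi R\Phi^*$. A subscript $-$ means that one sample $(x,y)$ has been removed. With $\varphi=\varphi(x)$, define
\[
q=\varphi^\top R_-\varphi,\qquad e=y-\hat f_-(x),\qquad \xi=\sqrt N\,\Phi R_-\varphi\in\cH .
\]
Then $\|\xi\|^2\le q\|T_-\|$, and the Sherman--Morrison formula gives
\begin{equation}\label{sm}
T=T_--\frac{\xi\xi^*}{1+q},\qquad \hat f=\hat f_-+\frac{e\,\xi}{\sqrt N(1+q)},\qquad y-\hat f(x)=\frac e{1+q}.
\end{equation}

\emph{Step 1: integrability.} We first show that, for some constant $L$ and any training set of size at least $N/2$,
\begin{equation}\label{small}
\mathbb P(\|T\|>L)\le e^{-cN}.
\end{equation}
By (H3) there is $K$ such that $\E\min(u^2,K^2)\ge1/2$ for every unit vector $u=\Phi c$. Consider those with $|c|^2\le\epsilon N$. By symmetrization and contraction \cite{blm}, the expected uniform deviation of the empirical mean of $\min(u^2,K^2)$ over this class is at most $8K\sqrt{2\epsilon C_0}$. Choose $\epsilon$ so that this is at most $1/8$. By the bounded differences inequality, outside an event of probability $e^{-cN}$ we have $\sum_iu(x_i)^2\ge N/8$ throughout the class. All other unit vectors have $\lambda|c|^2>\lambda\epsilon N$. So $c^\top R^{-1}c\ge N\min(1/8,\lambda\epsilon)\|\Phi c\|^2$ for all $c$, which is \eqref{small}.

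We always have $\|T\|\le C_0N/\lambda$, so all moments of $\|T\|$ are bounded. Next, $\hat c^\top R^{-1}\hat c\le\sum_iy_i^2$, which gives $\|\hat f\|^2\le\|T\|N^{-1}\sum_iy_i^2$. Removing a sample can only increase $T$. So the event $\|T_j\|>L$ is contained in an event that is independent of a given $y_i$ and has probability at most $e^{-cN}$. It therefore contributes $o(1)$ to the mean of $y_i^2$ times any fixed power of $N$. Off these events, $\|\hat f\|^2$ is at most $L$ times an average of uniformly integrable variables.

Finally, $\hat f_-(x)=\|\hat f_-\|u(x)$, where the unit vector $u$ is independent of $x$. By (H3) we conclude that, for every fixed $p$,
\begin{equation}\label{ui}
(1+\|T_{1,-}\|+\|T_{2,-}\|)^p\,(1+e_1^2+e_2^2)\quad\text{is uniformly integrable.}
\end{equation}
In particular, \eqref{sm} gives $\E\|\hat f-\hat f_-\|^2=O(1/N)$.

\emph{Step 2: concentration.} Removing a sample changes $T$ by a rank-one operator of norm at most $\|T_-\|$. By Efron--Stein, $\tr T/N$ and $\tr(T_1T_2)/N$ have variance $O(1/N)$. Put $\bar q=\E\tr T_-/N\le C_0/\lambda$. Since $\|R_-\|\le1/\lambda$, (H2) gives $q-\bar q\to0$ in $L^1$.

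If the same sample is removed from both sets, then $\ip{\xi_1}{\xi_2}=\varphi_1^\top B\varphi_2$ with $B=NR_{1,-}\Phi_1^*\Phi_2R_{2,-}$. This matrix has norm at most $(\|T_{1,-}\|\|T_{2,-}\|)^{1/2}/\lambda$. The mean of the form over $x$ is $\tr(T_{1,-}T_{2,-})/N$. So (H2) also gives
\begin{equation}\label{xixi}
\ip{\xi_1}{\xi_2}-\E\tr(T_{1,-}T_{2,-})/N\to0\quad\text{in }L^1 .
\end{equation}

\emph{Step 3: first moments.} Put $\bar\varkappa=\lambda(1+\bar q)/N$, $\bar A=A[\bar\varkappa]$ and $\delta=(1+q)^{-1}-(1+\bar q)^{-1}$. Then $|\delta|\le1$ and $\delta\to0$ in probability. The normal equations and \eqref{sm} give $\lambda\E\hat c=N\E[\varphi e/(1+q)]$. Rearranging,
\[
\E\hat f=\bar A\big(f+\E\hat f-\E\hat f_-+(1+\bar q)w\big),\qquad w(x)=\E[e\delta\mid x].
\]
By \eqref{ui}, $\|w\|^2\le\E e^2\delta^2\to0$. Hence $\|\E\hat f-\bar Af\|\to0$.

In the same way, the identity $\lambda\E R+N\E[R_-\varphi\varphi^\top/(1+q)]=1$ rearranges to
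\[
\E T=(1+\bar q)\bar A+\E[T-T_-]\,\bar A-(1+\bar q)\sqrt N\,\E[\delta\,\xi\tilde\xi^*],\qquad \tilde\xi=\Phi(\Sigma+\bar\varkappa)^{-1}\varphi .
\]
The second term has Frobenius norm $O(1)$. Since $\E\tilde\xi\tilde\xi^*=\bar A^2\le1$, duality and Cauchy--Schwarz give
\[
\|\E[\delta\,\xi\tilde\xi^*]\|_F^2\le\E\delta^2\|\xi\|^2\le\E\big[\delta^2q\|T_-\|\big]\to0,
\]
where we used $\delta^2q\le|q-\bar q|$ and \eqref{small}. So $\|\E T-(1+\bar q)\bar A\|_F=o(\sqrt N)$.

These operators act on a space of dimension $O(N)$. Taking traces gives $N=\lambda/\bar\varkappa+\tr\bar A+o(N)$. Both $\lambda/\varkappa$ and $\tr A[\varkappa]$ decrease in $\varkappa$, so $|1/\bar\varkappa-1/\varkappa_j|=o(N)$ and $\bar\varkappa/\varkappa_j\to1$. We conclude that
\begin{equation}\label{first}
\|\E\hat f_j-A_jf\|\to0,\qquad \|\E T_j-(1+\bar q_j)A_j\|_F=o(\sqrt N).
\end{equation}

\emph{Step 4: sharing one more sample.} For training sets that share $i$ samples, put
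\[
O_i=\E\ip{f-\hat f_1}{f-\hat f_2}+\tau^2,\qquad v_i=\frac{\E\tr(T_1T_2)}{N(1+\bar q_1)(1+\bar q_2)} .
\]
Both are bounded by Step 1. By \eqref{first}, $v_0=\Gamma+o(1)$ and $O_0=\ip{(1-A_1)f}{(1-A_2)f}+\tau^2+o(1)$.

Start from two sets of size $N-1$ that share $i$ samples, and add a last sample to each. Let $X_j=X_{j,-}+\Delta_j$ be a statistic of set $j$, and let $\E'$ average over the last sample. Making the two last samples equal rather than independent increases $\E\ip{X_1}{X_2}$ by
\[
\E\ip{\Delta_1}{\Delta_2}-\E\ip{\E'\Delta_1}{\E'\Delta_2}.
\]
For $X=T$ we have $0\le-\E'\Delta\le\E'\xi\xi^*=T_-^2/N$, so the second term is $O(1/N)$. For $X=\hat f$ we have $\E'\Delta=N^{-1}T_-[(f-\hat f_-)/(1+q)]$, so the second term is $O(N^{-2})$. By \eqref{sm}, the first terms are respectively
\[
\E\frac{\ip{\xi_1}{\xi_2}^2}{(1+q_1)(1+q_2)}\qquad\text{and}\qquad\frac1N\,\E\frac{\ip{\xi_1}{\xi_2}\,e_1e_2}{(1+q_1)(1+q_2)} .
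\]
The integrands are bounded by $\|T_{1,-}\|\|T_{2,-}\|$ and $(\|T_{1,-}\|\|T_{2,-}\|)^{1/2}|e_1e_2|$. So by \eqref{ui} we may replace $q_j$ and $\ip{\xi_1}{\xi_2}$ by their deterministic values from Step 2. Also $\E e_1e_2=O_i+o(1)$. Thus, uniformly in $i$,
\[
v_{i+1}-v_i=\frac{v_i^2+o(1)}N,\qquad O_{i+1}-O_i=\frac{v_iO_i+o(1)}N .
\]
This is an Euler scheme for the system $v'=v^2$, $O'=vO$. Its solution $v=\Gamma/(1-s\Gamma)$, $O=O_0/(1-s\Gamma)$ is uniformly bounded on $[0,1]$. The discrete Gr\"onwall inequality finishes the proof.
\end{proof}

\subsection{The two feature maps}

Call an initialization \emph{good} if $|\theta_h\cdot\theta_{h'}|\le D^{-1/4}$ for all $h\ne h'$ and $\|S\|\le CP/D$. Since $cD\le P\le CD^\ell$, it is good with probability at least $1-e^{-c\sqrt D}$ for large $D$.

\begin{lemma}\label{hyp}
Every sequence of pairs of good initializations satisfies (H1)--(H3).
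\end{lemma}

\begin{proof}
(H1) follows from Assumptions 1 and 2.

For (H2), approximate $\sigma$ and $\sigma'$ within $\epsilon$ in Gaussian $L^2$ by smooth compactly supported functions. Let $\tilde\varphi$ be the resulting features. Then $\E|\varphi-\tilde\varphi|^2\le2\epsilon^2+o(1)$, so the quadratic forms change by $O(\epsilon)+o(1)$ in $L^1$. Using $\|S\|/P\le C/D$, we find
\[
|\tilde\varphi(x)|^2\le C_\epsilon(1+|x|^2/D),\qquad \|\nabla\tilde\varphi(x)\|^2\le C_\epsilon(1+|x|^2/D)/D .
\]
The Poincar\'e inequality gives $\operatorname{Var}(\tilde\varphi_i^\top B\tilde\varphi_j)\le C_\epsilon/D$. Let $D\to\infty$ and then $\epsilon\to0$.

For (H3), write an element of the range of $\Phi$ as $u=\sum_hu_h$, where
\[
u_h=(v_h\cdot x)\sigma'(\theta_h\cdot x)+p_h(\theta_h\cdot x),\qquad v_h\perp\theta_h,
\]
and $p_h$ lies in the span of $\sigma(\cdot)$ and $(\cdot)\,\sigma'(\cdot)$. By \eqref{herm}, for $h\ne h'$ and $k\ge2$,
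\[
|\ip{\Pi_ku_h}{\Pi_ku_{h'}}|\le4kD^{-(k-2)/4}\|\Pi_ku_h\|\|\Pi_ku_{h'}\| .
\]
For large $D$ and all $k\ge k_0=4\ell+4$, it follows that $\|\Pi_ku\|^2$ lies between $1/2$ and $3/2$ times $\sum_h\|\Pi_ku_h\|^2$.

The two summands of $u_h$ are orthogonal in every chaos, and their Hermite coefficients come from a fixed finite-dimensional space of functions of one variable. Hence $\|\Pi_{>K}u_h\|^2\le\epsilon_K\|\Pi_{\ge k_0}u_h\|^2$, where $\epsilon_K\to0$ does not depend on $D$. So $\|\Pi_{>K}u\|^2\le3\epsilon_K\|u\|^2$ for $K\ge k_0$. Hypercontractivity bounds the fourth moment of $\Pi_{\le K}u$, and uniform integrability follows. The same argument applies to $f$, because $\limsup_D\|\Pi_{>K}f\|^2\to0$ as $K\to\infty$ by Assumption 3.
\end{proof}

In Lemmas~\ref{low}--\ref{traces}, $\kappa>0$ is arbitrary but fixed, and $A=A[\kappa/M]$. A prime refers to a second initialization that shares the first $P_0$ neurons, with $P_0/P\to t$.

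\begin{lemma}\label{low}
If $k<\ell$ and $\mu_k\ne0$, then $\E\ip p{(1-A)p}\to0$ for unit vectors $p\in\cH_k$.
\end{lemma}

\begin{proof}
We have $\ip p{(1-A)p}=\min_c\|p-\Phi c\|^2+\kappa|c|^2/M$, so it suffices to exhibit a good $c$.

Let $\bar p(x)=\E_\theta[p(\theta)\sigma(\theta\cdot x)]$. By \eqref{herm}, $\|\Pi_j\bar p\|^2=\mu_j^2\,\E[p(\theta)p(\theta')\rho^j]$, which vanishes for $j<k$. By \eqref{sphere} and \eqref{herm}, $\Pi_k\bar p=c_kp$ with $c_k=\mu_k\sqrt{k!}\,\omega_k$, and $|c_k|\asymp D^{-k}$. The kernel $\rho^j$ acts on the spherical harmonics of degree $k$ by an eigenvalue of multiplicity $d_k$. That eigenvalue is therefore at most $(\E\rho^{2j}/d_k)^{1/2}$, which is $O(D^{-k-1/2})$ uniformly in $j>k$. Hence $\|\bar p/c_k-p\|^2=O(D^{-1/2})$.

For RF, and for NT when $k=0$, give neuron $h$ the output coefficient $p(\theta_h)/(c_k\sqrt P)$. Then $\Phi c$ has mean $\bar p/c_k$ and variance $O(D^k/P)$, and $\E|c|^2=O(D^k)$.

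For NT when $k\ge1$, give neuron $h$ the first-layer coefficient
\[
\sqrt{D/P}\;\frac{\nabla_Sp(\theta_h)}{k(k+D-2)\,c_k}.
\]
Integration by parts on the sphere shows that $\Phi c$ again has mean $\bar p/c_k$. By \eqref{sphere}, its variance is $O(D^k/(PD))$, and $\E|c|^2=O(D^k)$. In every case the variance and $\E|c|^2/M$ tend to zero.
\end{proof}

\subsection{Averaging over the neurons}

To each neuron we attach a space of dimension $m$. For RF it is $\R$, so $m=1$. For NT it is $\theta^\perp$, so $m=D-1$. Let $U_{\theta,k}$ be the isometry from this space into the $k$-th chaos given by $1\mapsto\mathsf h_\theta$ for RF and by $v\mapsto\mathsf h_{\theta,v}$ for NT. Put
\[
U_h=\sP_\ell U_{\theta_h,\ell},\qquad W=\sum_{h\le P}U_hU_h^*,\qquad W_0=\sum_{h\le P_0}U_hU_h^*,\qquad G=(W+z)^{-1},
\]
all acting on or into $\cH_\ell$. By Schur's lemma, \eqref{sphere} and \eqref{herm}, we have $\E U_hU_h^*=p_D\cdot1$ with $p_D\sim m/d$. Hence $\tr U_h^*U_h=p_Dd\sim m$. Since $U_h^*U_h\le1$, this gives $\|U_h^*U_h-1\|_F^2=o(m)$.

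Let $\partial_{i,t}$ and $J_t$ denote $\partial_i$ and $J$ with $\beta$ replaced by $t\beta$. Let $\Gamma_t$ be multiplication by $t^{|\alpha|/2}$, and put $r^t=\Gamma_tr$.

\begin{lemma}\label{res}
We have $d^{-1}\E\tr G\to r_0$. For $i,j\in\{0,1\}$,
\[
d^{-1}\,\E\tr(GW_0^iG'W_0^j)\to\ip{r^t}{J_t^{i+j}r^t}.
\]
\end{lemma}

\begin{proof}
\emph{The case $n=1$.} This is exactly the case in which $m^2/d\to0$. Let $G_h$ be $G$ without neuron $h$, and put $B_h=U_h^*G_hU_h$ and $g_D=d^{-1}\E\tr G$. We claim that
\begin{equation}\label{block}
\E\|B_h-g_D\|_F^2=o(m).
\end{equation}
By Schur's lemma, $\E G_h$ is a scalar, and it equals $g_D+O(m/d)$. So $\E[B_h\mid\theta_h]$ is within $o(\sqrt m)$ of $g_D$ in Frobenius norm.

Removing a second neuron increases $G_h$ by an operator $\Delta\ge0$ that is independent of $\theta_h$ and has $\tr\Delta\le m/z$. We have $\|U_h^*\Delta U_h\|_F\le\tr(U_h^*\Delta U_h)$. The right side is a nonnegative polynomial of degree at most $2\ell$ in $\theta_h$, with mean $p_D\tr\Delta$. By hypercontractivity its second moment is $O(m^4/d^2)$. Efron--Stein then bounds the variance of $B_h$ given $\theta_h$, on average, by $O(Pm^4/d^2)=O(m^3/d)=o(m)$. This proves \eqref{block}.

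Let $\E_1$ average over the unshared neurons. For such a neuron, Woodbury's identity gives
\[
U_hU_h^*G=\frac{U_hU_h^*G_h}{1+g_D}+U_hZ_hU_h^*G_h,\qquad Z_h=(1+B_h)^{-1}-(1+g_D)^{-1},
\]
with $\|Z_h\|_F\le\|B_h-g_D\|_F$. Test the last term against an operator $X$ with $\|X\|_F\le1$, and use $\E_1\|X^*U_h\|_F^2\le p_D$. This shows that
\[
\|\E_1[U_hZ_hU_h^*G_h]\|_F\le z^{-1}\big(p_D\,\E_1\|Z_h\|_F^2\big)^{1/2}.
\]
By \eqref{block}, the sum of these errors over $h$ is $o(P\sqrt{p_Dm})=o(\sqrt d)$ in $L^2$. Also $\E_1[U_hU_h^*G_h]=p_D\E_1G_h$ and $\|G_h-G\|_F\le\sqrt m/z$. So $\E_1[(W-W_0)G]$ equals $(1-t)\beta\,\E_1G/(1+g_D)$ up to an error $o(\sqrt d)$. Inserting this in $(W+z)G=1$ gives
\begin{equation}\label{sub}
\E\big\|\E_1G-(W_0+\omega)^{-1}\big\|_F^2=o(d),\qquad \omega=z+\frac{(1-t)\beta}{1+g_D}.
\end{equation}
Taking $P_0=0$ shows that $g_D$ converges to the root $g=r_0$ of \eqref{mp}. So we may replace $g_D$ by $g$ in $\omega$. Applying the same conclusion to the first $P_0$ neurons shows that the mean spectral law of $W_0$ tends to $\pi_{t\beta}$. (For $t=0$, this holds because $W_0$ has rank $o(d)$.)

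The estimate \eqref{sub} remains true after multiplying the difference on either side by $W_0^{1/2}$. Indeed, both resulting operators are bounded, because $W_0\le W$. The eigenvalues of $W_0$ above a level $K\ge1$ number $O(d/K)$. So the squared error is at most $K^2o(d)+O(d/K)$, and $K$ is arbitrary.

Given the shared neurons, $G$ and $G'$ are independent. Therefore
\[
d^{-1}\E\tr(GW_0^iG'W_0^j)\to\int\frac{x^{i+j}}{(x+\omega)^2}\,d\pi_{t\beta}(x).
\]
Now $\omega=1/g-t\beta/(1+g)$, so \eqref{rexp} gives $(J_t+\omega)^{-1}\Omega=r^t$. This proves the lemma for $n=1$. If $G'$ is taken at a different point $z'$, the same proof gives the limit $\ip{r^t(z)}{J_t^{i+j}r^t(z')}$.

\emph{The case $n=2$.} Identify the second chaos with the symmetric tensors in $\R^D\otimes\R^D$. On this space,
\[
\theta\theta^\top\otimes1+1\otimes\theta\theta^\top=U_{\theta,2}U_{\theta,2}^*+2\,\theta^{\otimes2}(\theta^{\otimes2})^* .
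\]
Since $\cH_2$ has codimension one, $W$ differs from $S\otimes1+1\otimes S$ by an operator of rank $O(P)=o(d)$. The same holds for $W'$ and $W_0$, with the corresponding matrices $S'$ and $S_0$. Their norms have bounded moments, so these replacements change the normalized traces by $o(1)$.

The matrix $S$ is the operator $W$ of the RF model with $\ell=1$, at rate $\lim P/D=\beta$. So the first case gives the limits of the means of
\[
D^{-1}\tr\big((S+z_1)^{-1}S_0^i(S'+z_2)^{-1}S_0^j\big),\qquad z_1,z_2>0,\quad i,j\in\{0,1\}.
\]
Changing one neuron is a perturbation of bounded rank. By Efron--Stein, these normalized traces therefore converge in $L^2$.

By Stone--Weierstrass, $(x+x'+z)^{-1}$ is a uniform limit on $[0,\infty)^2$ of linear combinations of products $(x+z_1)^{-1}(x'+z_2)^{-1}$. Both sides of the claimed limit are continuous under this approximation, since $\|\Gamma_t\|\le1$. For product operators $X\otimes Y$, the trace against the projection on symmetric tensors is $\frac12\tr X\tr Y+\frac12\tr XY$, and the last term is $O(D)=o(d)$.

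Expand each factor $W_0$ as $S_0\otimes1+1\otimes S_0$. Every term then tends to a product of two of the limits from the first case. Their sum is the claimed expression, because $J_t$ is the sum of its two one-index copies and $\Gamma_t$ is their tensor product. The same approximation gives $d^{-1}\E\tr G\to r_0$.
\end{proof}

\begin{lemma}\label{traces}
The following limits hold, in mean and in probability:
\[
\frac{\tr A}d\to\chi,\qquad \frac{\tr(AA')}d\to\psi_2\gamma(t),\qquad \frac{\tr\big(\sP_\ell(1-A)(1-A')\big)}d\to b(t).
\]
\end{lemma}

\begin{proof}
Changing one neuron changes $A$ and $A'$ by operators of rank $O(m)$ and norm at most one. By Efron--Stein, the three normalized traces have variance $O(Pm^2/d^2)\to0$. It remains to find their means.

Replace $\Phi$ by $(\sP_\ell+\Pi_{>\ell})\Phi$. For NT, also discard the output coordinate and the first-layer direction $\theta_h$ of each neuron. These changes have rank $O(D^{\ell-1})=o(d)$, so they do not affect the limits. Up to the sign of $\mu_\ell$, which plays no role, we now have
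\[
\sqrt M\,\Phi=\sqrt{w_\ell}\,L+Y,\qquad L=(U_1,\dots,U_P),
\]
where $Y$ takes values in the chaoses above $\ell$. Let $\Lambda$ be the projection on the coordinates of the shared neurons. We claim that
\begin{equation}\label{high}
\E\|Y^*Y'-w_>\Lambda\|_F^2=O(d/D),\qquad \E\|Y^*Y-w_>\|_F^2=O(d/D).
\end{equation}
The block of two neurons is $\sum_{k>\ell}w_kU_{\theta,k}^*U_{\theta',k}$. It equals $w_>$ when they are the same neuron. Otherwise, \eqref{herm} bounds its Frobenius norm by $w_>|\rho|^{\ell+1}$ for RF. For NT the bound is
\[
\sum_{k>\ell}w_k\Big(\sqrt D\,|\rho|^{k-1}+(k-1)|\rho|^{k-2}(1-\rho^2)\Big)\le w_>\Big(\sqrt D\,|\rho|^\ell+(2\ell+2)|\rho|^{\ell-1}\Big).
\]
The mean squares are $O(D^{-\ell-1})$ and $O(D^{1-\ell})$ respectively. Summing over at most $P^2$ blocks proves \eqref{high}.

Put $K=(w_\ell L^*L+Y^*Y+\kappa)^{-1}$ and $X=w_\ell L^*L'+Y^*Y'$. Then
\begin{gather*}
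\tr A=Pm-\kappa\tr K,\qquad \tr(\sP_\ell A)=w_\ell\tr(LKL^*),\\
\tr(AA')=\|K^{1/2}XK'^{1/2}\|_F^2,\qquad \tr(\sP_\ell AA')=w_\ell\tr(LKXK'L'^*).
\end{gather*}
The operators $K^{1/2}$ and $LK^{1/2}$ are bounded. By \eqref{high}, we may therefore replace $X$ by $w_\ell L^*L'+w_>\Lambda$ at a cost $o(d)$. After expansion, the traces are products of $\Lambda$ and of the bounded operators $K$, $LK$, $KL^*$, $LKL^*$ and their primed versions. By the resolvent identity and \eqref{high}, we may replace $K$ in each of these by
\[
w_\ell^{-1}(L^*L+z)^{-1}=(1-L^*GL)/(w_\ell z),
\]
again at a cost $o(d)$. We now use $L(L^*L+z)^{-1}=GL$, $L\Lambda L'^*=W_0$ and $w_>/w_\ell=\eta z$. Up to errors $o(d)$ in mean,
\begin{align*}
\tr A&=\eta Pm+(1-\eta)\tr(1-zG),\qquad\qquad \tr(\sP_\ell A)=\tr(1-zG),\\
\tr(\sP_\ell AA')&=\tr\big((1-zG)(1-zG')\big)+\eta z\tr(GW_0G'),\\
\tr(AA')&=\tr\big((1-zG)(1-zG')\big)+2\eta z\tr(GW_0G')\\
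&\qquad+\eta^2\big[P_0m-\tr(GW_0)-\tr(G'W_0)+\tr(GW_0G'W_0)\big].
\end{align*}
By exchangeability, $d^{-1}\E\tr(GW_0)\to ta$. By Lemma~\ref{res}, $d^{-1}\E\tr\big((1-zG)(1-zG')\big)\to I_0$. The definitions give directly
\[
\partial_{i,t}\Gamma_t=\sqrt t\,\Gamma_t\partial_i,\qquad J_t\Gamma_t=\Gamma_t\Big(J-(1-t)\sqrt\beta\sum_i\partial_i\Big).
\]
The first identity shows that $z\ip{r^t}{J_tr^t}=I_1$. This proves the first and third limits of the lemma.

The second identity shows that $(J_t+z)r^t=\Omega-(1-t)\Gamma_tu$, where $u=\sqrt\beta\sum_i\partial_ir$. Since $\partial_i\Omega=\sqrt\beta\,\Omega$, we have $u_0=\ip\Omega{Jr}=a$. Take squared norms and use $I_0=2a-1+z^2\|r^t\|^2$. This yields
\[
\|J_tr^t\|^2=2ta+(1-t)^2I_2-2I_1-I_0 .
\]
Therefore
\[
d^{-1}\E\tr(AA')\to I_0+2\eta I_1+\eta^2\big[t\psi_1+(1-t)^2I_2-2I_1-I_0\big],
\]
which is \eqref{gam}.
\end{proof}

\subsection{Conclusion}

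Let $\kappa$ now solve \eqref{fix}. Lemma~\ref{traces} gives $0\le b\le1$ and $0\le\gamma\le\chi/\psi_2<1$. The quantity $\E\tr(AA')=\E\|\E_1A\|_F^2$ increases with $P_0$ by Jensen's inequality, so $\gamma$ is nondecreasing.

We always have $\|\hat f\|^2\le(C_0/\lambda)\sum_iy_i^2$. So initializations that are not good contribute $o(1)$ to the overlap. On good ones, Proposition~\ref{data} applies by Lemma~\ref{hyp}. Its error is uniform over good initializations, since it tends to zero along every sequence of them.

The first limit in Lemma~\ref{traces} holds for each fixed value of the parameter. By monotonicity, it follows that $M\varkappa_j\to\kappa$ in probability. We may thus replace $A_1,A_2$ by $A,A'$, and $\Gamma$ by its limit $\gamma(t)$. All the terms involved are bounded, so
\[
\E\ip{f-\hat f}{f-\hat f'}+\tau^2=\frac{\ip f{\E[(1-A)(1-A')]f}+\tau^2}{1-s\gamma(t)}+o(1).
\]
The operator $\E[(1-A)(1-A')]$ is self-adjoint and commutes with rotations. By Schur's lemma and Assumption 3, its quadratic form at $f$ is
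\[
\sum_k\|f_k\|^2\,d_k^{-1}\,\E\tr\big(\sP_k(1-A)(1-A')\big)+o(1).
\]
The terms with $k<\ell$ tend to zero, by Lemma~\ref{low} and Cauchy--Schwarz or because $F_k=0$. The term $k=\ell$ tends to $b(t)F_\ell^2$ by Lemma~\ref{traces}. For $k>\ell$, the normalized trace is $1+O(M/d_{\ell+1})$ uniformly in $k$, because $A$ and $A'$ have rank $O(M)$. These terms add up to $F_>^2+o(1)$. This proves (i).

The function $\Psi$ is continuous on $[0,1]^2$, and (i) holds along every sequence $(N_0,P_0)$. So the convergence is uniform in $(N_0/N,P_0/P)$. Averaging over binomial $N_0$ and $P_0$ in \eqref{gen} gives
\[
\sum_{j,k}V^{(D)}_{j,k}s^jt^k\to\Psi(s,t)\qquad\text{on }[0,1]^2 .
\]
The coefficients are nonnegative and have bounded sum. Every subsequential limit of them has generating function $\Psi$ on $[0,1)^2$, and therefore $V^{(D)}_{j,k}\to V_{j,k}$. By continuity at $(1,1)$,
\[
\sum_{j,k}V_{j,k}=\Psi(1,1)=\lim_D\sum_{j,k}V^{(D)}_{j,k}.
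\]
Scheff\'e's lemma now gives (ii). Part (iii) was proved in Appendix~\ref{lattice}. \qed

\end{document}
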